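# Worst-Case Capacity of Bandlimited Partially Coherent Gaussian Channels with Random Spectral Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time channel with phase noise and additive white Gaussian noise is studied for a bandlimited input and a receiver of unrestricted bandwidth. The phase noise is stationary and is specified only by a concave bound on the drop of its autocorrelation function. Whenever this bound vanishes at zero lag, the smallest capacity in the class is determined to first order at high signal-to-noise ratio (SNR). For power-law bounds, it is determined to within $O(\log\log \mathrm{SNR})$. If the fraction of the carrier power beyond the frequency offset $B$ is $O(B^{-\alpha})$, the worst-case pre-log is $1$ for $\alpha\ge 1/2$, it is $4\alpha/(1+2\alpha)$ for $1/8\le\alpha\le1/2$, and it is $1/(3-4\alpha)$ for $0<\alpha\le 1/8$. The lower bounds use only the input amplitude and an energy detector. The upper bounds hold for a non-Gaussian phase noise of arbitrarily small peak value, whose spectral loss fluctuates in a way that the receiver cannot measure.

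## I. Introduction

Phase noise changes the spectrum of a signal without changing its amplitude. Oscillators and lasers are usually specified by this spectral effect: one states how much of the carrier power may lie beyond a given frequency offset. Information rates, in contrast, are usually calculated from a complete statistical model, such as a Wiener process. This paper determines how much capacity the spectral specification alone guarantees.

In discrete-time models, the amplitude is a safe place for information. Stationary ergodic phase noise of finite entropy rate leaves a pre-log of $1/2$, and amplitude modulation attains it [2]. In continuous time, the receiver must filter, and filtering turns phase fluctuations into amplitude fluctuations. Goebel, Essiambre, Kramer, Winzer and Hanik [1] identified an extreme form of this effect. They calculated the autocorrelation function (ACF) of white phase noise and found that part of the signal power is spread so thinly that it disappears. They called the effect *spectral loss* and modeled it as a fixed attenuation. Barletta and Kramer [3] analyzed the white model further.

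We show that spectral loss need not be fixed. If the strength of fast phase noise varies slowly, the attenuation varies with it, and the lost power can be too dilute to reveal the variation. The channel then behaves as a fading channel. Section II states a formula for the resulting worst-case capacity. We prove the lower bound in Section III and the upper bound in Section IV. In Section V, we evaluate the formula and find two thresholds, at spectral densities that decay as $|f|^{-3/2}$ and $|f|^{-9/8}$.

Information rates of noisy phase channels with restricted bandwidth were already studied by Shamai [4]. The closest high-SNR results concern Wiener phase noise and rectangular pulses. For these, a pre-log of $3/4$ is achievable [5], [6], and it is optimal in a simplified oversampled model for a range of sampling rates [7]. Our result applies to bandlimited inputs and assumes no particular phase noise law. Worst-case pre-logs for a given spectrum were considered by Koch and Lapidoth [8] for discrete-time fading.

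Several known ideas enter the proofs. Mecozzi and Shtaif [9] showed that the intensity of a bandlimited waveform retains all its degrees of freedom. Their argument needs a bandlimited signal at the detector, which phase noise precludes. Our receiver is a version of the double-filtering receiver of [10]. The description of signals by their zeros is classical [11]. The first threshold is the counterpart of the threshold at smoothness $1/4$ in the estimation of quadratic functionals [12], [13], where random signs are likewise used to hide energy. The second threshold arises because the transmitter chooses the signal whose energy is estimated.

## II. A Capacity Formula for Partially Coherent Channels

Consider the channel
$$Y(t)=X(t)\,e^{j\Theta(t)}+N(t), \tag{1}$$
where $X$, $\Theta$ and $N$ are independent. The noise $N$ is circularly symmetric, white and Gaussian, with unit spectral density. The phase noise $\Theta$ is real, measurable and stationary.

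An input is *admissible* for the duration $T$ if its realizations are bounded functions with spectrum in $[-1/2,1/2]$ and
$$\mathsf E\int_a^{a+T}|X(t)|^2\,dt\le PT\quad\text{for every real } a. \tag{2}$$
This covers both $T$-periodic signals and signals of finite energy. The SNR is $P$. Capacity is understood as the largest mutual information rate, in nats:
$$C_\Theta(P)=\limsup_{T\to\infty}\frac1T\,\sup_X\, I\big(X;\{Y(t)\}_{0\le t\le T}\big).$$
The pre-log is the limit of $C_\Theta(P)/\ln P$. Lower and upper bounds on it refer to the lower and upper limits.

A *mask* is a nondecreasing function $\omega:(0,\infty)\to(0,4]$ for which $\omega(\tau)/\tau$ is nonincreasing. Every concave function with these values is a mask. Let $\varphi$ be the ACF of $e^{j\Theta}$. We say that $\Theta$ *obeys* $\omega$ if
$$\mathsf E\big|e^{j\Theta(t+\tau)}-e^{j\Theta(t)}\big|^2=2-2\,\Re\varphi(\tau)\le\omega(\tau),\qquad \tau>0. \tag{3}$$

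For $0<b\le1$, define
$$\delta(b)=\frac1{\sqrt{Pb^3}}+\inf_{\tau>0}\left\{\omega(\tau)+\frac{\sqrt{b/\tau}}{Pb^3}\right\}, \tag{4}$$
and let
$$R(P)=\max_{P^{-1/3}\le b\le 1}\ \ln\frac1{b\,\delta(b)^2}. \tag{5}$$

**Theorem 1.** *There is an absolute constant $K$ such that the following holds for every mask $\omega$.*

*(a) For every $\Theta$ that obeys $\omega$ and every $P\ge16$,*
$$C_\Theta(P)\ge R(P)-K\ln\ln P-K\sqrt{\omega(P^{-1/3})}\,\ln P. \tag{6}$$
*The input that achieves this bound depends on the phase noise only through $\omega$.*

*(b) There is one stationary ergodic $\Theta$ that obeys $\omega$ and satisfies*
$$C_\Theta(P)\le R(P)+K\ln\ln P\quad\text{for all }P\ge16. \tag{7}$$
*One may also require $|\Theta(t)|\le\theta_0$ for any given $\theta_0>0$. In that case, $K$ depends on $\theta_0$.*

The formula can be read as follows. Suppose that the input intensity has one notch of width $b$ per unit time. A notch contains an energy of order $Pb^3$. The receiver measures this energy by adding the energies of short intervals of length $\tau$, which we call *chips*. Long chips suffer the unknown spectral loss $\omega(\tau)$, whereas short chips collect more noise. The best relative accuracy is $\delta(b)$. The position of the notch is then known to within $b\delta(b)$ and its relative depth to within $\delta(b)$, which gives (5).

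We record some consequences of the definitions. The function $\delta$ is decreasing, and $\delta(\lambda b)\le\lambda^{-5/2}\delta(b)$ for $\lambda\le1$. Since $\delta(P^{-1/3})\le6$ and $\delta(b)^2\ge1/(Pb^3)$, we have
$$\tfrac13\ln P-2\ln 6\le R(P)\le\ln P. \tag{8}$$
Hence the ratio of the bounds (6) and (7) tends to one whenever $\omega(0+)=0$. Their difference is $O(\ln\ln P)$ if $\omega(\tau)=O(1/\ln^2\tau)$ as $\tau\to0$.

Increasing $P$ by a factor of at most $e$ increases $R$ by at most a constant. Indeed, $\delta$ falls by at most the factor $e$, and the new values of $b$ contribute at most $\frac13\ln P+O(1)$.

In Sections III and IV, $K$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

## III. Information Rates of Notched Inputs

We will show that every $\Theta$ that obeys $\omega$ satisfies
$$C_\Theta(P)\ge\ln\frac1{b\,\delta(b)^2}-K\Big(1+\sqrt{\delta(b)}\,\ln\frac1b\Big),\qquad 0<b\le1. \tag{9}$$
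The bound is trivial if $\delta(b)\ge1$. Fix a sufficiently small absolute constant $\eta\le1/32$. By the scaling property of $\delta$, it suffices to treat values $b\le\eta$ that are powers of $1/2$. We write $\delta=\delta(b)$ and assume $\delta<1$, so that $Pb^3>1$.

### A. Input Signal

Let $T$ be even, and let
$$F(t)=\frac1T\sum_{|l|\le T/2}\Big(1-\frac{|l|}{T/2+1}\Big)e^{j2\pi lt/T}$$
be the Fejér kernel. It is nonnegative, and $\sum_{k=1}^TF(t-k)=1$. Following Shannon's construction of peak-limited signals [14, Sec. 26], put
$$u(t)=\sum_{k=1}^TA_kF(t-k),\qquad v(t)=\sum_{k=1}^TA'_kF(t-k),$$
where all $A_k,A'_k$ are independent and uniform on $[-\eta,\eta]$. Then $|u|,|v|\le\eta$. By Bernstein's inequality, their first two derivatives are $O(\eta)$. The input
$$X(t)=\frac{\sqrt P}2\Big[\sin\pi t+u(t)+jb\big(1+v(t)\big)\Big] \tag{10}$$
is admissible. Its normalized intensity
$$q(t)=\frac4P|X(t)|^2=(\sin\pi t+u)^2+b^2(1+v)^2$$
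has its spectrum in $[-1,1]$.

*1) Notch positions and depths.* We have $q''(t)=2\pi^2\cos2\pi t+O(\eta)$ and $q'(k)=O(\eta)$. Thus $q''\ge10$ on $|t-k|\le1/8$, and $q$ has a unique minimizer $m_k=k+O(\eta)$ there. The equation $q'(m_k)=0$ gives
$$\sin\pi m_k+u(m_k)=O(b^2\eta). \tag{11}$$
The normalized depth $d_k=q(m_k)/b^2$ is therefore $1+O(\eta)$, and
$$q(t)\le K\big(b^2+(t-m_k)^2\big)\quad\text{for all }t. \tag{12}$$

*2) Entropy of the notches.* The vector $(u(k))_{k=1}^T$ is obtained from $(A_k)$ by a circulant matrix. Its eigenvalues are $1-|l|/(T/2+1)$ for $|l|<T/2$, together with $2/(T/2+1)$. Their product is at least $e^{-T-2}$. The $2T$ samples $(u(k),v(k))$ thus range over a convex set and have differential entropy at least $-KT$.

Perturb $(u,v)$ in a direction $(f,g)$, where $f$ and $g$ lie in the real span of the functions $F(t-k)$. Put
$$\sigma_k=\sup_{|t-k|\le1/2}\big(|f|+|f'|+|g|+|g'|\big).$$
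The span consists of the frequencies $|l|<T/2$ and of $\cos\pi t$, so that $\int_0^Tf^2\le\sum_kf(k)^2$. The Sobolev inequality on unit intervals and the band limitation give
$$\sum_k\sigma_k^2\le K\sum_k\big(f(k)^2+g(k)^2\big). \tag{13}$$
The derivative of $q$ in this direction is $\dot q=2(\sin\pi t+u)f+2b^2(1+v)g$. Using (11), we obtain
$$\dot m_k=-\frac{\dot q'(m_k)}{q''(m_k)}=\frac{(-1)^{k+1}}{\pi}f(k)+O(\eta\sigma_k),\qquad 
\dot d_k=\frac{\dot q(m_k)}{b^2}=2g(k)+O(\eta\sigma_k).$$

Consider the map from the samples to $\big((-1)^{k+1}\pi m_k,\ d_k/2\big)_{k}$. By (13), its derivative is within $1/2$ of the identity in operator norm if $\eta$ is small. Since its domain is convex, the map is injective, and its Jacobian determinant is at least $2^{-2T}$. Hence
$$h(m_1,d_1,\dots,m_T,d_T)\ge-KT. \tag{14}$$

### B. Energy Detection

Choose a chip length $\tau$, a power of $1/2$, such that $\tau\le b$ and
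$$\omega(\tau)+\frac{\sqrt{b/\tau}}{Pb^3}+\frac\tau b\le K\delta. \tag{15}$$
To do so, take a near-minimizer in (4), reduce it to $b/(Pb^3)$ if it is larger, and round down.

For each chip $I_i=[i\tau,(i+1)\tau)$ in $[0,T)$, the receiver computes
$$U_i=\frac1\tau\Big|\int_{I_i}Y\Big|^2-1=\int_{I_i}|X|^2-\lambda_i+\xi_i .$$
Here
$$\lambda_i=\frac1{2\tau}\iint_{I_i\times I_i}\big|X(t)e^{j\Theta(t)}-X(t')e^{j\Theta(t')}\big|^2dt\,dt'\ \ge0$$
is the energy lost in the chip. From (3) and $|X'|\le K\sqrt P$, we have
$$\mathsf E[\lambda_i\mid X]\le\omega(\tau)\int_{I_i}|X|^2+KP\tau^3 .$$
Given $X$ and $\Theta$, the noise terms $\xi_i$ are independent. They have zero mean and variance at most $1+2\int_{I_i}|X|^2$.

Fix a real Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$. For $b\le r\le1/32$, let $\kappa_r$ be the $T$-periodization of $\kappa(t/r)/r$. Circular convolution with $\kappa_r$ leaves $q$ unchanged. Moreover,
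$$|\kappa_r^{(\nu)}(t)|\le Kr^{-1-\nu}(1+|t|/r)^{-4},\qquad |t|\le T/2,\quad 0\le\nu\le3.$$
The intensity estimate at resolution $r$ and its error are
$$\hat q_r(t)=\frac4P\sum_iU_i\,\kappa_r(t-i\tau),\qquad e_r=\hat q_r-q .$$

Fix $X$, a point $t$ with $|t-m_k|\le3r$, and $\nu\in\{0,1,2\}$. By (12), $q(t')\le Kr^2(1+|t-t'|/r)^2$. The error $e_r^{(\nu)}(t)$ has three parts.

- Replacing the kernel by a constant on each chip contributes at most $Kr^{2-\nu}\,\tau/r$.
- The $\lambda_i$ contribute at most $Kr^{2-\nu}\big(\omega(\tau)+\tau^2/r^2\big)$ in mean absolute value.
- The $\xi_i$ contribute a standard deviation of at most $KP^{-1}r^{-1-\nu}\sqrt{Pr^3+r/\tau}$.

By (4), (15) and $r\ge b$, each part is at most $K\delta r^{2-\nu}$. The supremum of a function on an interval is bounded by its mean absolute value plus its total variation. Therefore
$$Z_{k,r}=\sup_{|t-m_k|\le3r}\Big(\frac{|e_r(t)|}{r^2}+\frac{|e_r'(t)|}r\Big)\quad\text{satisfies}\quad \mathsf E Z_{k,r}\le K\delta. \tag{16}$$

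### C. Information Rate Calculation

A short burst of phase noise can imitate a notch. We therefore locate each notch from coarse to fine resolution, with a little side information whose entropy we subtract afterwards.

Start with $r=1/32$ and $t_r=k$. Suppose that $|t_r-m_k|\le r$, and let $t_r^*$ minimize $\hat q_r$ over $[t_r-2r,t_r+2r]$. This interval lies within $3r$ of $m_k$ and within $1/8$ of $k$. Thus
$$5(t_r^*-m_k)^2\le q(t_r^*)-q(m_k)\le2r^2Z_{k,r}. \tag{17}$$
If $|t_r^*-m_k|\le r/2$, the side information is the symbol $0$, and we put $t_{r/2}=t_r^*$. Otherwise, it is a sign that tells on which side of $t_r$ the point $m_k$ lies, and we put $t_{r/2}=t_r\pm r/2$. In both cases, $|t_{r/2}-m_k|\le r/2$.

By (17), a nonzero symbol requires $Z_{k,r}>1/2$. By (16), this has probability at most $K\delta$. Each symbol therefore has entropy at most $K\sqrt\delta$. The collection $\Gamma$ of all symbols, for all $k$ and all $r>b$, has entropy at most $KT\sqrt\delta\ln(1/b)$.

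At the last resolution, put $\hat m_k=t_b^*$ and $\hat d_k=\hat q_b(t_b^*)/b^2$. Comparing the two minima gives $|\hat d_k-d_k|\le Z_{k,b}$. If $Z_{k,b}\le1/2$, then $t_b^*$ is an interior minimizer by (17), so that
$$10\,|\hat m_k-m_k|\le|q'(\hat m_k)|=|e_b'(\hat m_k)|\le bZ_{k,b}.$$
Otherwise, $|\hat m_k-m_k|\le3b\le6bZ_{k,b}$. Hence
$$\mathsf E|\hat m_k-m_k|\le Kb\delta,\qquad \mathsf E|\hat d_k-d_k|\le K\delta .$$
A real random variable of mean absolute value $s$ has entropy at most $\ln(2es)$. Together with (14), this yields
$$I(X;Y)\ge I\big((m_k,d_k)_k;\,Y,\Gamma\big)-H(\Gamma)\ge T\ln\frac1{b\delta^2}-KT-KT\sqrt\delta\,\ln\frac1b ,$$
which proves (9).

Finally, let $b^*$ attain the maximum in (5), and put $b=\max\{b^*,P^{-1/3}\ln^2P\}$. We may assume that $P$ is large enough for $b\le1$, since (6) is trivial for bounded $P$. Because $\delta$ is decreasing, replacing $b^*$ by $b$ costs at most $2\ln\ln P$. The choice $\tau=P^{-1/3}$ in (4) gives $\delta(b)\le2(\ln P)^{-3}+\omega(P^{-1/3})$. Inserting this into (9) proves Theorem 1(a). ∎

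All the information in this scheme is carried by $|X(t)|$. In the language of [1], the bound comes from an amplitude term alone.

## IV. Channels with Random Spectral Loss

By monotonicity of $C_\Theta$ and the remark after (8), it suffices to prove (7) for $P=e^L$, where $L\ge L_0$ is an integer and $L_0$ is a large constant. We write $\bar\delta=\min\{\delta,1\}$. Let $b_0$ be the largest power of $1/2$ that does not exceed $P^{-1/3}L^{-5}$.

We use the covering bound on mutual information (see, e.g., [15]). Let $M$ be a discrete description of $X$. Let $\mathsf P_x$ be the output law for the input $x$, and let $\mathsf Q_M$ be any law that depends only on $M$. Then
$$I(X;Y)\le H(M)+\mathsf E\,D(\mathsf P_X\Vert \mathsf Q_M). \tag{18}$$

### A. Construction of the Phase Noise

The phase noise has one independent component for each $L\ge L_0$ and each power $b$ of $1/2$ in $(b_0,1]$. There are at most $KL$ values of $b$ for each $L$.

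Fix $L$ and $b$. Let $\tau_b$ be the largest power of $1/2$ such that
$$\tau_b\le b\quad\text{and}\quad P\,b^{5/2}\,\tau_b^{1/2}\,\omega(\tau_b)\le1. \tag{19}$$
Then
$$\bar\delta(b)\le2(Pb^3)^{-1/2}+4\,\omega(\tau_b). \tag{20}$$
If $\tau_b<b$, this follows by taking $\tau=2\tau_b$ in (4) and using $\omega(2\tau_b)\le2\omega(\tau_b)$. If $\tau_b=b$, it follows by taking $\tau=b$ when $Pb^3\ge1$, and it is trivial when $Pb^3<1$.

On each dyadic interval $J=[t_J,t_J+b)$, independently, let
$$G(t)=G_0+W\big((t-t_J)/b\big),$$
where $G_0$ is standard complex Gaussian and $W$ is an independent standard complex Wiener process. Let $S(t)=\pm1$ be an independent fair sign on each chip of length $\tau_b$. Write $[z]$ for the point of the closed unit disk nearest to $z$. With $\varepsilon=L^{-12}\omega(\tau_b)$, define
$$\Phi=\exp\big(\varepsilon([G/L]-2)\big),\qquad \Theta_{L,b}=\arg\Phi+S\arccos|\Phi| .$$
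This is the outphasing representation of a complex gain by two unit phasors [16]:
$$e^{j\Theta_{L,b}}=\Phi+S\,\Phi^\perp,\qquad |\Phi^\perp|^2=1-|\Phi|^2\le6\varepsilon . \tag{21}$$
The term $\Phi$ is a random attenuation. The lost power goes into the spread-spectrum term $S\Phi^\perp$.

With an independent shift $t_0$, uniform on $[0,1)$, put
$$\Theta(t)=\sum_{L,b}\Theta_{L,b}(t+t_0).$$

On $1\le s\le3$, the function $\arccos e^{-\varepsilon s}$ and its derivative are bounded by $K\sqrt\varepsilon$. Hence $|\Theta_{L,b}|\le K\sqrt\varepsilon$, the sum converges uniformly, and $|\Theta|\le KL_0^{-4}$. Before the shift, the pieces on unit intervals are independent and identically distributed. The process $\Theta$ is therefore stationary and ergodic.

Within a chip, $\Theta_{L,b}$ is a $K\sqrt\varepsilon$-Lipschitz function of $G$. An increment of length $\tau$ crosses a chip boundary with probability at most $\tau/\tau_b$. The mean square increment of one shifted component is thus at most
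$$K\varepsilon\min\{1,\tau/\tau_b\}\le KL^{-12}\omega(\tau),$$
where we used both monotonicity properties of the mask. By Minkowski's inequality, $\Theta$ obeys $\omega$ if $L_0$ is large.

Revealing $t_0$ to the receiver can only increase the mutual information, and (2) is invariant under shifts. From now on, we take $t_0=0$ and let the receiver observe an interval that contains $[0,T+1]$.

### B. Description of the Input

Fix $P=e^L$. Divide the time axis into blocks of length $T_0=L^3$, and put $T_1=L^3+2L^2$. We observe the $\lceil(T+1)/T_0\rceil$ blocks that cover $[0,T+1]$. The Appendix constructs on each block an approximation
$$x^\circ(t)=w^{-n/2}p(w),\qquad w=e^{j2\pi t/T_1},$$
of the input $x$, where $p$ is a polynomial of degree at most $n\le T_0(1+5/L)$. Let $V$ be the sum of the squared moduli of its coefficients. For large $T$, the Appendix shows that
$$\sum_{\text{blocks}}\mathsf E\|X-X^\circ\|^2\le KT,\qquad \sum_{\text{blocks}}\mathsf E V\le\frac{KPT}{T_0}. \tag{22}$$

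*1) Exceptional blocks.* A block is *exceptional* if $V<1$ or $V>PL$. We round the real and imaginary parts of its coefficients to multiples of $1/T_1$. This gives a signal $\hat x$ with $\|x^\circ-\hat x\|^2\le K$ on the block. A prefix code for the integers describes $\hat x$ in at most
$$Kn\ln(2+T_1^2V)\le KT_0\,(\ln L+V/P) \tag{23}$$
nats.

*2) Quantization of the zeros.* In every other block, factor
$$p=c\prod_{i=1}^np_i,\qquad p_i(w)=w-z_i\ \text{ or }\ p_i(w)=1-\bar z_iw,\qquad |z_i|\le1.$$
Factors of the second kind with $z_i=0$ account for a degree below $n$. Each coefficient of $p/p_i$ is bounded by the sum of the moduli of the coefficients of $p$. This sum is at most $\sqrt{(n+1)V}\le KL^2\sqrt P$. Consequently,
$$|x^\circ(t)|\le KL^5\sqrt P\,\min\big\{1,\ \min_i|w-z_i|\big\}. \tag{24}$$

Jensen's formula gives $|c|\le\sqrt V$, and $\sqrt V\le2^n|c|$. We can therefore describe $\ln c$ to within $P^{-2}$ in $KL$ nats.

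For $0\le y\le1$, define the precision
$$s(y)=L^{-18}\min\big\{b\,\bar\delta(b):\ \max(y,b_0)\le b\le1\big\}.$$
We need a finite subset $\mathcal Z$ of the unit disk that has a point within $s(1-|z|)$ of every $z$ in the disk.

Split the disk into the annuli $y/2<1-|z|\le y$, where $y>b_0$ is a power of $1/2$, and the annulus $1-|z|\le y=b_0$. In each annulus, take a maximal $s(y/2)$-separated set. If $b\ge y/2$ attains the minimum in $s(y/2)$, an area comparison bounds the size of this set by
$$\frac{Kb}{s(y/2)^2}=\frac{KL^{36}}{b\,\bar\delta(b)^2}\le KL^{41}e^{R(P)} .$$
For the last step, note that $\delta(b)<1$ implies $b>P^{-1/3}$, so that (5) applies. If $\delta(b)\ge1$, use $1/b\le1/b_0$ and (8). There are at most $KL$ annuli. Hence $\ln|\mathcal Z|\le R(P)+K\ln L$.

The description lists the quantized constant $\hat c$, the kind of each factor, and points $\hat z_i\in\mathcal Z$ with $|z_i-\hat z_i|\le s(1-|z_i|)$. These data define a signal $\hat x$ of the same form as $x^\circ$. Since $R(P)\le L$, the description takes at most $T_0(R(P)+K\ln L)$ nats.

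Let $M$ collect the descriptions of all blocks, with one flag per block. From (22) and (23),
$$\limsup_{T\to\infty}\frac{H(M)}T\le R(P)+K\ln L , \tag{25}$$
uniformly over admissible inputs.

*3) Cells.* In a block that is not exceptional, let $\Delta(t)$ be $\min_i|w-\hat z_i|$, clipped to $[b_0,1]$. This function is 1-Lipschitz. Partition the block into the maximal dyadic intervals $J$ whose length is at most $\inf_J\Delta$. We call them *cells*. They are determined by $M$.

On a cell of length $b$, maximality gives $b\le\Delta\le4b$. For $b<1/4$, the set where $\Delta\le4b$ has measure at most $KnT_1b$. There are thus at most $KL^6$ cells of each length, and at most $KL^7$ cells in the block.

Put $y_i=\max\{1-|z_i|,b_0\}$. We have $|z_i-\hat z_i|\le L^{-18}y_i$ and $1-|z_i|\le|w-z_i|$. Hence $|w-\hat z_i|\le4b$ implies $|w-z_i|\le8b$. By (24),
$$|x^\circ(t)|^2\le KL^{10}Pb^2\quad\text{on a cell of length }b. \tag{26}$$

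Now let $b>b_0$. On the cell, $\rho_i=|w-\hat z_i|\ge b$ for every $i$. Since $y_i\le\rho_i+L^{-18}y_i$, we have $y_i\le2\rho_i$. The value $\min\{1,2\rho_i\}$ is therefore allowed in the minimum that defines $s(1-|z_i|)$, and it is at least $b$. It follows that
$$|z_i-\hat z_i|\le2L^{-18}\rho_i\,\bar\delta(b).$$
On the unit circle, the ratio of $p_i$ to its quantized version is $1+(\hat z_i-z_i)/(w-\hat z_i)$ or the complex conjugate of this number. Add the logarithms of these $n$ ratios to the error in $\ln c$, and recall that $\bar\delta\ge P^{-1/2}$. On the cell, we obtain
$$x^\circ=\hat x\,e^{\psi},\qquad |\psi|+b\,|\psi'|\le KL^{-15}\,\bar\delta(b). \tag{27}$$

### C. Calculation of the Divergence

Call a cell of length $b$ *fading* if $b>b_0$ and $\omega(\tau_b)>(Pb^3)^{-1/2}$. For a fixed input $x$, let $\Theta'$ equal $\Theta_{L,b}$ on each fading cell of length $b$, and let it be zero elsewhere. By construction, $\Theta'$ is independent of $\Theta-\Theta'$, and its pieces on different cells are independent.

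Phase rotations do not change the law of white noise. The output thus has the law of
$$e^{j(\Theta-\Theta')}\,Y',\qquad Y'=x\,e^{j\Theta'}+N.$$
We choose a reference law for $Y'$ that is a product over cells and exceptional blocks. We obtain $\mathsf Q_M$ by applying the same independent random rotation, whose law depends only on $M$. By data processing, $D(\mathsf P_x\Vert\mathsf Q_M)$ is at most the sum of the divergences of the factors.

Below, all norms are taken over the interval under consideration, and $e=x-x^\circ$. Recall that the divergence between $f+N$ and $g+N$ is $\|f-g\|^2$.

*1) Exceptional blocks.* The reference is $\hat x+N$. The divergence is at most $K+2\|e\|^2$.

*2) Shortest cells.* If $b=b_0$, the reference is $N$. By (26), the divergence is at most
$$KL^{10}Pb_0^3+2\|e\|^2\le KL^{-5}+2\|e\|^2.$$

*3) Other cells without fading.* The reference is $\hat x+N$. Here (20) gives $\bar\delta(b)\le6(Pb^3)^{-1/2}$. By (26) and (27), the divergence is at most $KL^{-20}+2\|e\|^2$.

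*4) Fading cells.* Here (20) gives $\bar\delta(b)\le6\,\omega(\tau_b)$. The reference is the law of
$$\hat x\,\exp\big(\varepsilon(G^*/L-2)\big)+N,$$
where $G^*$ has the law of $G$.

Put $\chi=L\psi/\varepsilon$. We bound the divergence by that of two joint laws: the law of $(G+\chi,Y')$, and the law of $G^*$ with the reference output. By the Cameron–Martin formula and (27), the first coordinates contribute
$$|\chi(t_J)|^2+b\int_J|\chi'|^2\le K\frac{L^2}{\varepsilon^2}L^{-30}\,\bar\delta(b)^2\le KL^{-4}. \tag{28}$$

Given $G^*=G+\chi$, the reference output is $x^\circ\tilde\Phi+N$, where $\tilde\Phi=\exp(\varepsilon(G/L-2))$. By (21), the true output is $x\Phi+Sx\Phi^\perp+N$, and its conditional mean is $x\Phi$. The conditional divergence therefore equals
$$\|x\Phi-x^\circ\tilde\Phi\|^2+\sum_{\text{chips}}D\big(Sx\Phi^\perp+N\,\big\Vert\,N\big). \tag{29}$$

The gains $\Phi$ and $\tilde\Phi$ differ only where $|G|>L$. The variance of $G(t)$ is at most $2$, so the Cauchy–Schwarz inequality gives $\mathsf E|\Phi-\tilde\Phi|^2\le Ke^{-L^2/4}$. By (26), the mean of the first term in (29) is at most $KL^{-4}+2\|e\|^2$.

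The second term obeys the square-root law familiar from covert communication [17]. For a fixed waveform $a$ on one chip, the likelihood ratio of $Sa+N$ with respect to $N$ has second moment $\cosh(2\|a\|^2)$ under $N$. Hence
$$D(Sa+N\Vert N)\le\ln\cosh\big(2\|a\|^2\big)\le2\min\{\|a\|^2,\|a\|^4\}.$$
For $a=x\Phi^\perp$, the right side is at most $32\|x^\circ\Phi^\perp\|^4+8\|e\|^2$. The cell contains $b/\tau_b$ chips. By (21), (26) and (19), the fourth powers add up to at most
$$K\frac b{\tau_b}\big(L^{10}Pb^2\tau_b\,\varepsilon\big)^2=KL^{-4}P^2b^5\tau_b\,\omega(\tau_b)^2\le KL^{-4}.$$

Every cell thus contributes at most $KL^{-4}+K\|e\|^2$. Since a block has at most $KL^7$ cells, every block contributes at most $KT_0+K\|e\|^2$. By (22), $\mathsf E\,D(\mathsf P_X\Vert\mathsf Q_M)\le KT$. Inserting this and (25) into (18) proves Theorem 1(b). ∎

## V. Results for Particular Spectra

### A. Power-Law Line Shapes

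Let $0<\alpha\le1$, and let $\mu$ be the spectral distribution of $e^{j\Theta}$. Then
$$2-2\Re\varphi(\tau)=\int4\sin^2(\pi f\tau)\,d\mu(f).$$
If $\mu\{|f|>B\}=O(B^{-\alpha})$, integration by parts shows that $\Theta$ obeys
$$\omega(\tau)=\min\{4,\ c\,\tau^\alpha\} \tag{30}$$
for some $c>0$. The converse follows by averaging over $0<\tau<1/B$.

We evaluate (5) for this mask, with constants that may depend on $c$ and $\alpha$. Put $\gamma=2\alpha/(1+2\alpha)$. The infimum in (4) is of the order $(Pb^{5/2})^{-\gamma}$. With $b=P^{-a}$, we find
$$R(P)=\max_{0\le a\le1/3}\min\big\{1-2a,\ 2\gamma+(1-5\gamma)a\big\}\cdot\ln P+O(1).$$
For $\alpha\ge1/8$, neither expression increases with $a$, so that $a=0$ is optimal. For $\alpha<1/8$, the optimum is at their intersection, $a=(1-2\alpha)/(3-4\alpha)$. In both cases, $\delta(b)$ decays as a power of $P$, and the error term in (9) is bounded. We obtain the following result.

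**Corollary 2.** *For the mask (30), define*
$$\Pi(\alpha)=\begin{cases}\dfrac1{3-4\alpha},&0<\alpha\le\frac18,\\[2mm]\dfrac{4\alpha}{1+2\alpha},&\frac18\le\alpha\le\frac12,\\[2mm]1,&\frac12\le\alpha\le1.\end{cases}$$
*Every $\Theta$ that obeys the mask has $C_\Theta(P)\ge\Pi(\alpha)\ln P-O(1)$. One stationary ergodic $\Theta$ that obeys it has $C_\Theta(P)\le\Pi(\alpha)\ln P+O(\ln\ln P)$.*

Any line shape that decays at least as fast as $|f|^{-3/2}$ thus costs at most a constant relative to $\ln(1+P)$. This includes the Lorentzian line, whatever the law of the phase. No smaller exponent gives this guarantee. Below the exponent $9/8$, the best notch width in (5) shrinks as a power of the SNR.

### B. White Phase Noise

The white Gaussian phase noise of [1] has $\varphi(\tau)=e^{-\sigma^2}$ for $\tau\ne0$. This corresponds to the constant mask $\omega_0=2(1-e^{-\sigma^2})$. The capacity given in [1] is $\ln(1+Pe^{-\sigma^2})$.

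For a constant mask with $\omega_0\le1$, we have $\delta(b)=(Pb^3)^{-1/2}+\omega_0$, and therefore
$$R(P)=\min\Big\{\ln P,\ \frac13\ln\frac P{\omega_0^4}\Big\}+O(1).$$
The slope of $R$ changes from $1$ to $1/3$ at $P=\omega_0^{-2}$. By Theorem 1, the worst-case pre-log lies between $1/3-K\sqrt{\omega_0}$ and $1/3$.

There is thus a phase noise with $\Re\varphi(\tau)\ge e^{-\sigma^2}$ at every lag that has at most one third of the pre-log of the white model. The fixed attenuation in [1] depends on the independence of the phase samples and cannot be inferred from a bound on the ACF.

### C. Arbitrary Continuous Autocorrelation Functions

If $\varphi$ is continuous, then $2-2\Re\varphi$ lies below a concave mask with $\omega(0+)=0$. By (6) and (8), the pre-log is at least $1/3$.

Conversely, take $\omega(\tau)=1/\ln(e+1/\tau)$. Considering $\tau\le P^{-2}$ and $\tau>P^{-2}$ separately in (4) gives $\delta(b)\ge\omega(P^{-2})$. Hence $R(P)\le\frac13\ln P+O(\ln\ln P)$, and Theorem 1(b) applies.

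**Corollary 3.** *Every stationary phase noise with a continuous ACF leaves the channel (1), with inputs satisfying (2), a pre-log of at least $1/3$. The value $1/3$ is attained by a stationary ergodic phase noise with a continuous ACF and an arbitrarily small peak value.*

## VI. Conclusion

We have determined the high-SNR capacity that a bound on the phase noise ACF guarantees for bandlimited inputs and unrestricted receivers. The result is exact to first order for every mask that vanishes at zero lag. The limiting effect is a fluctuating spectral loss that the receiver cannot measure. The matching strategy encodes information in the positions and depths of intensity notches.

The worst-case process is non-Gaussian and has jumps. The upper bound is therefore a statement about what a spectral specification can guarantee, and a particular oscillator may do better. It remains open whether the term of order $\ln\ln P$ can be removed, and how the formula changes when the receiver bandwidth is limited.

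## Appendix: Approximation by Trigonometric Polynomials

Let $k(t)$ be the probability density proportional to $\operatorname{sinc}(t/L^2)^{2L}$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Its spectrum lies in $[-1/L,1/L]$. The normalizing integral is at least $L^{3/2}/K$, and $|\operatorname{sinc}t|\le1/(\pi|t|)$. For integers $i\ge1$ and large $L$, it follows that
$$\int_{|t|\ge iL^2}k(t)\,dt\le K\pi^{-2L}i^{-2}\le P^{-2}i^{-2}.$$

Consider the block $[0,T_0]$. The other blocks are treated by translation. Let $g$ be the convolution of $k$ with the indicator function of $[-L^2,T_0+L^2]$, and put
$$x^\circ(t)=\sum_{i\in\mathbb Z}x(t+iT_1)\,g(t+iT_1).$$
The function $xg$ is integrable and has its spectrum in $|f|\le1/2+1/L$. By Poisson summation, $x^\circ$ has the form stated in Section IV-B, with
$$n=2\lfloor T_1(1/2+1/L)\rfloor\le T_0(1+5/L).$$

For $0\le t\le T_0$, we have $0\le1-g(t)\le P^{-2}$ and $g(t+iT_1)\le P^{-2}i^{-2}$ for $i\neq0$. The Cauchy–Schwarz inequality gives
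$$|x(t)-x^\circ(t)|^2\le KP^{-4}\sum_i\frac{|x(t+iT_1)|^2}{1+i^2}.$$
For $0\le t\le T_1$, we have $g(t+iT_1)\le K/(1+i^2)$, so that
$$V=\frac1{T_1}\int_0^{T_1}|x^\circ|^2\le\frac K{T_1}\sum_i\frac1{1+i^2}\int_{iT_1}^{(i+1)T_1}|x|^2 .$$
Integrate the first bound over the block, and sum both bounds over all blocks. For each $i$ and large $T$, the intervals of integration lie in one interval of length $3T$ and cover almost every point at most twice. Taking expectations and applying (2) proves (22).
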